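# THE OPTIMAL CONVERGENCE EXPONENT OF INERTIAL FORWARD-BACKWARD ALGORITHMS WITH BOUNDED TOTAL INERTIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thongpaen, Inthakon, Kaewkhao and Suantai proved weak convergence of an inertial two-step forward-backward algorithm with summable inertial parameters. We determine how much acceleration a given sum permits. Consider $N$ iterations with parameters fixed in advance, step sizes at most $2/L$, relaxation parameters in $[0,1]$, and nonnegative inertial parameters with sum at most $N^\tau$, where $0\le\tau\le1$. For composite convex problems, the least possible worst-case objective error is
$$N^{-\max\{1+(p-1)\tau,\ 2\tau\}+o(1)},\qquad p=\log_2(1+\sqrt2).$$
The lower bound already holds for smooth problems. For $\tau>1/(3-p)\approx0.5786$, running FISTA until the allowed inertia is spent is optimal up to a constant. For smaller positive $\tau$, short bursts of inertia arranged in a recursive pattern attain the optimal exponent.

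**Keywords.** Convex minimization; Inertial forward-backward splitting; Lower bounds; Silver ratio; Summable inertia.

## 1. Introduction

Let $H$ be a real Hilbert space, and consider the problem
$$\min_{x\in H}F(x):=f(x)+g(x).\tag{1.1}$$
Here $f$ is convex and $L$-smooth (that is, $\nabla f$ is $L$-Lipschitz), $g$ is proper, lower semi-continuous and convex, and a minimizer $x^*$ exists. Put $T_\mu=\operatorname{prox}_{\mu g}(I-\mu\nabla f)$. Iterating $T_{1/L}$ gives the error $O(1/N)$ after $N$ steps. By adding inertia, the FISTA of Beck and Teboulle [1] gives $O(1/N^2)$, which is the optimal order for first-order methods [2].

In 2023, Thongpaen et al. [3] studied an inertial modified Ishikawa algorithm. For (1.1), it reads
$$\begin{cases}z_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=\beta_nz_n+(1-\beta_n)T_{\mu_n}z_n,\\ x_{n+1}=\alpha_ny_n+(1-\alpha_n)T_{\mu_n'}y_n.\end{cases}\tag{1.2}$$
Their convergence theorem assumes $\sum\theta_n<\infty$ and gives no rate. Their experiments meet this assumption by a cut-off: $\theta_n=n/(n+1)$ up to a stopping index, and $\theta_n=2^{-n}$ afterwards. This raises two questions. How fast can (1.2) be if $\sum_{n\le N}\theta_n\le B$? Is a cut-off the best way to spend $B$?

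The closest earlier results concern long steps. Altschuler and Parrilo [4] accelerated gradient descent to $O(N^{-p})$, where $p=\log_2(1+\sqrt2)\approx1.2716$. Composition rules and proximal versions followed [5–7]. In 2026, Ma and Chen [8] obtained lower bounds by selecting some long steps as checkpoints. Ye and Liu [9] proved that $p$ is the optimal exponent, and matching bounds up to constants are given in [10]. Ma and Zhang [11] proved a lower bound for the heavy-ball method. These lower bounds do not apply to (1.2), which contains FISTA. The general bound of [2] applies, but does not depend on $B$.

In this paper, we estimate the least worst-case error $\mathcal E(N,B)$ of (1.2) over predetermined parameters, defined precisely in Section 2. For $N\ge2$, $0\le B\le N$ and every $p'>p$, we prove
$$\frac{c_{p'}}{B^2+N\nu^{p'-1}}\le\mathcal E(N,B)\le\frac{C}{B^2+N\nu^{p-1}},\qquad \nu:=1+\frac{B}{\log N}.\tag{1.3}$$

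The lower bound borrows the checkpoints of [8], the chains of Huber functions described in [9, Section 2.2] (credited there to the reference [JCY26]), and the idea of bending the trajectory from [9]. Inertia adds two difficulties. First, old gradients keep moving the iterate, so the trajectory cannot be built backward one step at a time. We use Brouwer's theorem and a maximum principle instead. Second, a stretch of inertial iterations need not resemble a long step. We show that a sufficiently heavy stretch either acts as one long step or amplifies errors on a maximum-type function in the style of [2].

Section 2 contains definitions and lemmas. Section 3 proves the lower bound. Section 4 proves the upper bound for composite problems, and Section 5 concludes.

## 2. Preliminaries

A *schedule* is a list of parameters
$$\theta_n\ge0,\qquad \alpha_n,\beta_n\in[0,1],\qquad \mu_n,\mu_n'\in(0,2/L]\qquad(1\le n\le N),$$
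which may depend on $N$, $B$ and $L$, but not otherwise on the problem. We always take $x_0=x_1$. The *error* of a schedule is the supremum of $(F(x_{N+1})-F(x^*))/L$ over all spaces $H$, problems (1.1), and starting points with $\|x_1-x^*\|\le1$. We let $\mathcal E(N,B)$ be the infimum of the errors of schedules with $\sum\theta_n\le B$. By scaling, it does not depend on $L$.

**Lemma 2.1** ([1, 12]). *Let $L=1$ and $T=T_1$. Then $T$ is nonexpansive and, for all $z\in H$ and $u\in\operatorname{dom}F$,*
$$2(F(Tz)-F(u))\le\|z-u\|^2-\|Tz-u\|^2,\tag{2.1}$$
$$2(F(z)-F(Tz))\ge\|z-Tz\|^2+\|Tz-T^2z\|^2.\tag{2.2}$$
*Moreover, $k$ iterations of FISTA use inertial parameters in $[0,1]$ and have error at most $2/(k+1)^2$.*

For completeness, we check (2.2). Put $G=z-Tz$ and $d=G+\nabla f(Tz)-\nabla f(z)\in\partial F(Tz)$. Convexity and smoothness give
$$F(z)-F(Tz)\ge\langle d,G\rangle+\tfrac12\|d-G\|^2=\tfrac12\|d\|^2+\tfrac12\|G\|^2.$$
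Since $Tz=\operatorname{prox}_g(Tz-\nabla f(Tz)+d)$, we also have $\|Tz-T^2z\|\le\|d\|$.

We use two nonnegative, convex, 1-smooth functions. The first is the one-sided Huber function $\varphi$, given by $\varphi(0)=0$ and $\varphi'(t)=\min\{1,t_+\}$. The second is
$$\Theta(z)=\max\Big\{\langle v,z\rangle-\tfrac12\|v\|^2:\ v\in\mathbb R^k_+,\ \textstyle\sum_l v_l\le1\Big\},$$
which vanishes for $z\le0$. Its gradient is the projection onto the constraint set. Thus $\partial_l\Theta(z)=(z_l-c)_+$ for some $c\ge0$, and $c=0$ unless these numbers sum to 1. It follows that
$$z_l\le\max_i z_i-1\ \Rightarrow\ \partial_l\Theta(z)=0,\qquad\quad \max_i z_i\ge1\ \Rightarrow\ \sum_l\partial_l\Theta(z)=1.\tag{2.3}$$

The exponent $p$ enters through the next inequality.

**Lemma 2.2.** *Let $p'>p$ be sufficiently close to $p$, and let $q=1/p'$. There are $\kappa,\delta>0$ such that $\psi(x)=x^q-\kappa\log x$ is positive on $(0,\infty)$ and*
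$$Z(x,y):=\psi(x)+\psi(y)-\psi(x+y+1)\ge\delta\qquad(x,y>0).$$

*Proof.* Put
$$\varrho=2^{p'},\qquad x_*=\frac1{\varrho-2},\qquad \kappa=qx_*^q\,\frac{\varrho-2}{\varrho-1},\qquad \delta=\kappa\log(\varrho(\varrho-2))>0.$$
Since $2x_*+1=\varrho x_*$ and $\varrho^q=2$, the point $(x_*,x_*)$ is critical for $Z$, with value $\delta$. As $p'\downarrow p$, we have $\delta\to0$ and $\kappa/q\to2-\sqrt2$. Hence $\min\psi=(\kappa/q)(1-\log(\kappa/q))>\delta$ for $p'$ near $p$.

Suppose that $\inf Z<\delta$, and take a minimizing sequence with $x\le y$. Since $\psi'$ is bounded above, $Z\to\infty$ if $x\to0$. Also $Z\ge\psi(x)-q(x+1)y^{q-1}$. This tends to infinity if $x\to\infty$, and has lower limit at least $\min\psi$ if $x$ stays bounded and $y\to\infty$. So the infimum is attained, at a point where
$$\psi'(x)=\psi'(y)=\psi'(x+y+1).$$
The function $\psi'$ strictly increases up to some $\bar x$ and strictly decreases afterwards. Every critical point therefore satisfies $x=y<\bar x<2x+1$. On this range, $\psi'(x)-\psi'(2x+1)$ is strictly increasing. Thus $(x_*,x_*)$ is the only critical point, a contradiction. □

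Consider a list of positive numbers $a_0,b_1,a_1,\dots,b_m,a_m$. Deleting the entries $b_i$ with $i\in\mathcal T$ cuts it into $|\mathcal T|+1$ pieces. Let $\Pi(\mathcal T)$ be the product of the sums of these pieces. The following lemma is a weighted counterpart of the checkpoint selection in [9].

**Lemma 2.3.** *Let $q,\kappa,\delta$ be as in Lemma 2.2, let $c,\lambda>0$, and suppose that all $b_i\le\lambda$. There is a set $\mathcal T$, containing every $i$ with $b_i=\lambda$, such that*
$$\kappa\lambda^q\log\frac{\Pi(\mathcal T)}{\lambda\prod_{i\in\mathcal T}(cb_i)}\le\sum_ia_i^q-(\delta+\kappa\log c)\sum_ib_i^q.$$

*Proof.* Delete the $b_i$ in decreasing order. Deleting $b_i$ cuts a piece of sum $S_i$ into pieces of sums $A_i$ and $A_i'$. Put $\Gamma_i=\log\big(cb_iS_i/(A_iA_i')\big)$. Lemma 2.2 at $(A_i/b_i,A_i'/b_i)$ gives
$$\kappa b_i^q\Gamma_i\ge S_i^q-A_i^q-(A_i')^q+(\delta+\kappa\log c)b_i^q.$$
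When summed over $i$, the first three terms on the right telescope to $S^q-\sum a_i^q$, where $S$ is the sum of the whole list.

Take $\mathcal T=\{i:b_i^q>U\}$ with $U$ uniform on $(0,\lambda^q)$. The left side of the assertion has expectation
$$\kappa\lambda^q\log\frac S\lambda-\kappa\sum b_i^q\Gamma_i\le-\lambda^q\psi(S/\lambda)+\sum a_i^q-(\delta+\kappa\log c)\sum b_i^q.$$
Since $\psi>0$, some value of $U$ gives the result. □

## 3. Main Results

**Theorem 3.1.** *For every $p'>p$, there is $c_{p'}>0$ with the following property. Let $N\ge2$ and $0\le B\le N$. For every schedule with $\sum\theta_n\le B$, there is a finite-dimensional problem (1.1) with $g=0$ and $\|x_1-x^*\|=1$ such that*
$$f(x_{N+1})-f(x^*)\ge\frac{c_{p'}L}{B^2+N\nu^{p'-1}}.$$

Since $\nu\ge1$, we may assume that $p'<4/3$ and that Lemma 2.2 applies. We normalize $L=8$ and fix constants, depending only on $p'$, in this order:

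- $\gamma\in(0,1/8]$ with $\kappa\log(1-5\gamma)\ge-\delta/2$;
- $\varepsilon\in(0,\gamma/4]$ with $4\varepsilon^q\le\delta$, and small enough in terms of $\gamma$ for (3.9) below;
- $R=\lceil2\log_2(1/\varepsilon)\rceil$ and $K=24\varepsilon^{-4}$.

Note that $\varepsilon^2K\ge\max\{R,1/\gamma\}$.

### 3.1. Weights and windows

Define $M_N=1$ and $M_n=1+\theta_{n+1}M_{n+1}$. Number the points at which gradients are queried by $w_{2n-1}=z_n$ and $w_{2n}=y_n$, and put $w_{2N+1}=x_{N+1}$. Let $n(j)=\min\{\lceil j/2\rceil,N\}$. The *weights* of the queries are
$$W_{2n-1}=(1-\beta_n)\mu_nM_n,\qquad W_{2n}=(1-\alpha_n)\mu_n'M_n.$$
Thus $W_i\le M_{n(i)}/4$. We write $W(J)=\sum_{i\in J}W_i$.

Let $g=0$. A gradient step made in iteration $n$ enters the later points of iteration $k\ge n$ multiplied by
$$1+\sum_{l=n+1}^k\theta_{n+1}\cdots\theta_l=M_n\Big(1-\prod_{l=n}^k(1-M_l^{-1})\Big).$$
Consequently,
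$$w_j=w_1-\sum_ih_{ji}\nabla f(w_i),\qquad h_{ji}=\omega_{ji}W_i,\tag{3.1}$$
where $\omega_{ji}=1-\prod_{l=n(i)}^{n(j)}(1-M_l^{-1})$ for $j>i$, and $\omega_{ji}=0$ otherwise. In particular, $h_{ji}$ is nondecreasing in $j$, $h_{2N+1,i}=W_i$, and
$$h_{ti}-h_{ji}\le\omega_{tj}W_i\qquad(j\le t).\tag{3.2}$$
We work with (3.1) from now on, and reuse the letters $x,y,z$.

Call iteration $n$ *active* if $M_n\ge2$, and *calm* otherwise. A calm iteration has total weight less than 1. Group the active iterations, putting two successive ones in the same group when fewer than $R$ calm iterations separate them. A *window* $J$ consists of all queries from the first to the last iteration of a group.

Let $J^+$ be the last query of the $R$ iterations following $J$, or $2N$ if fewer remain. Each of these iterations has $1-M_l^{-1}<1/2$, and $M_N=1$. Hence
$$W_i-h_{ji}\le\varepsilon^2(W_i-h_{ti})\qquad(i\le t\le\max J,\ \ j>J^+).\tag{3.3}$$
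A window is *heavy* if $W(J)\ge\max\{K|J|^2,N^{1/4}\}$.

**Lemma 3.1.** *Let $V_0,\dots,V_m$ be the total weights before, between and after the $m$ heavy windows. There is $C_1\ge1$, depending only on $p'$, such that*
$$\lambda:=C_1(B^2+N\nu^{p'-1})$$
*satisfies $\sum V_i^q\le\lambda^q$, and $\lambda\ge K|J|^2$ for every window $J$.*

*Proof.* Let $n,\dots,n+d-1$ be a maximal run of active iterations. Since $\theta_{l+1}=(M_l-1)/M_{l+1}$, we have
$$\theta_{n+1}\cdots\theta_{n+d}\ge2^{-d}M_n/M_{n+d}\ge2^{-d}.$$
By the arithmetic-geometric mean inequality, these parameters sum to at least $d/2$. So there are at most $2B$ active iterations, and $\sum_J|J|\le4RB$.

A heavy window contains a query of weight at least $W(J)/|J|\ge\sqrt{W(J)}\ge N^{1/8}$. Its iteration $n$ has $M_n\ge4N^{1/8}$. If $n'$ is the next calm iteration, then $M_l\le(1+\theta_{l+1})M_{l+1}$ gives $M_n\le2\exp(\sum_{n<l\le n'}\theta_l)$. These ranges of $l$ are disjoint for different windows. Hence $m\le8B/\log N$.

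The queries outside windows, together with the windows of weight less than $N^{1/4}$, weigh at most $N+2BN^{1/4}$. Every other window that is not heavy weighs less than $K|J|^2$. As $1/2<q<1$, subadditivity and Hölder's inequality give
$$\sum V_i^q\le\big[(8\nu)^{p'-1}(N+2BN^{1/4})\big]^q+\big[K(4RB)^2\big]^q.$$
If $B\le N^{3/4}$, then $BN^{1/4}\le N$. Otherwise $\nu\le3B$ and $\nu^{p'-1}BN^{1/4}\le3B^{p'+1/3}\le3B^2$. Both assertions follow. □

For a heavy window $J$, put
$$b=\min\{W(J),\lambda\}\ge K|J|^2,\qquad \sigma=\varepsilon^2b\ge R.$$
Let $t=t(J)$ be the last index in $J$ with $\sum_{i\in J}h_{ti}\le\sigma$. It exists because this sum vanishes at $\min J$. Put $J'=\{j\in J:j>t\}$. We call $J$ *sharp* if $W(J')\le\sigma$, and *spread* otherwise.

The *core* of a sharp window is $I=\{i\in J:i\le t,\ \omega_{ti}\le\varepsilon\}$. The other indices $i\le t$ of $J$ weigh at most $\sigma/\varepsilon$ in total. A sharp window therefore satisfies
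$$\sum_{i\in I}(W_i-h_{ti})\ge(1-3\varepsilon)b,\qquad W((t,J^+])\le2\sigma.\tag{3.4}$$

### 3.2. The hard functions

A *load* is a convex $C^1$ function $\Lambda(\xi,y)\ge0$, with $\xi\in\mathbb R$ and $y$ in a possibly trivial Euclidean space, that is nondecreasing in $\xi$ and satisfies $\Lambda(\xi,0)=0$ for $\xi\le0$.

A *chain* is a function $\Phi$ together with an affine *output* $\xi$, built as follows. The initial chain is $\Phi=0$ on $\mathbb R$, with $\xi(x)=x$. An *extension* of a chain is $\Phi(x)+\Lambda(\xi(x),y)$, where $\Lambda$ is a 4-smooth load. Its output is $\langle u,y\rangle-\ell$ for some unit vector $u$ and some $\ell\ge0$. Every run of (3.1) starts at $(1,0,\dots,0)$.

We use three facts.

1. A chain plus a 4-smooth load is convex, nonnegative, and zero at the origin. It is 8-smooth, because its odd-numbered terms involve disjoint variables, as do its even-numbered terms.
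2. The load defining an extension, plus any load on the new output, is a load for the old chain.
3. Adding a nonnegative $C^1$ function that vanishes at $w_1,\dots,w_t$ changes neither these points nor the gradients there. Any new coordinates are zero at these points.

In a run on a chain plus a load $\Lambda$, let $\xi_j$ be the output at $w_j$, and put
$$E_j=\xi_j+\sum_ih_{ji}\,\partial_\xi\Lambda(w_i).$$
For the initial chain, $E_j=1$. For any other chain,
$$E_j=\sum_ih_{ji}Q_i-\ell,\qquad Q_i:=-\langle u,\nabla_y\Phi(w_i)\rangle.\tag{3.5}$$

A chain *transmits* $(D,t_0,t_1)$, where $D>0$ and $0\le t_0\le t_1\le2N$, if for every load
$$\xi_j\le0\quad(j\le t_0),\qquad E_j\ge D\quad(j>t_1).$$
The load then has zero gradient at all queries $j\le t_0$. The chain transmits *steadily* if, in addition, for every load and every $t'$,
$$\xi_j\ge\varepsilon D\ \text{ on }(t_1,t']\quad\Longrightarrow\quad E_j\le(1+\varepsilon)D\ \text{ on }(t_1,t'].$$
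The initial chain transmits $(1,0,0)$ steadily.

**Lemma 3.2.** *Let $J$ be sharp and $\eta>0$. Let $\Lambda(\xi,y)$, with $y\in\mathbb R$, be a 3-smooth load such that $0\le-\partial_y\Lambda\le\eta$. Suppose that, in the run on a given chain plus $\Lambda$, we have $-\partial_y\Lambda\ge(1-\gamma)\eta$ at every query of the core. Then some extension steadily transmits $(D',t,J^+)$ with $D'\ge(1-2\gamma)\eta b$.*

*Proof.* In this run, $y_j$ is nondecreasing. Put $\ell=y_t\ge0$, and extend the chain by
$$\Lambda\big(\xi,\ y-\eta\varphi((y-\ell)/\eta)\big),$$
with output $y-\ell$. The inner function is concave and $\Lambda$ is nonincreasing in its second variable, so this function is convex. It is a 4-smooth load, equals $\Lambda$ for $y\le\ell$, and is independent of $y$ for $y\ge\ell+\eta$.

With any further load, the points and gradients are unchanged through query $t$, and all $Q_i$ lie in $[0,\eta]$. Thus $Z=\sum_{i\le t}(W_i-h_{ti})Q_i$ does not depend on that load. By (3.4),
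$$D':=(1-\varepsilon^2)Z\ge(1-2\gamma)\eta b.$$
By (3.3) and (3.5), $E_j\ge D'$ for $j>J^+$.

If the output is at least $\varepsilon D'\ge\eta$ on $(J^+,t']$, then $Q_i=0$ there. On that interval, (3.4) and (3.5) give $E_j\le Z+2\sigma\eta\le(1+\varepsilon)D'$. □

In the next two lemmas, a given chain transmits $(D,t_0,t_1)$, $J$ is a heavy window with $\min J>t_1$, and $S$ is a number such that
$$S\ge W((t_0,\min J))+\sigma,\qquad S\ge\varepsilon b.\tag{3.6}$$
In particular, $S\ge1$, and $\sum_{i>t_0}h_{ji}\le S$ for $j\le t$.

**Lemma 3.3.** *If $J$ is sharp, some extension steadily transmits $(D',t,J^+)$ with $D'\ge bD/(4S)$. If, moreover, the given chain transmits steadily and $W((t_0,t_1])\le2\varepsilon S$, one can achieve*
$$D'\ge(1-5\gamma)\,bD/S.$$

*Proof.* For the first assertion, take $\eta=D/(3S)$ and $\Lambda=\eta^2\varphi((\xi-y)/\eta)$. For $t_1<j\le t$,
$$\xi_j-y_j\ge D-2\eta S\ge\eta.\tag{3.7}$$
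So $-\partial_y\Lambda=\eta$ at these queries, and Lemma 3.2 applies.

For the second assertion, put $\eta=D/((1+3\gamma)S)$ and $a=2\varepsilon S\ge1/\gamma$. For $r=(r_1,r_2)\in\mathbb R^2$, let $r_+$ be its coordinatewise positive part, and define
$$\Psi(r)=\varphi\big(\gamma r_1+\varphi(\|r_+\|)\big).$$
The gradient of $\varphi(\|r_+\|)$ is $r_+/\max\{1,\|r_+\|\}$. Hence $\Psi$ is convex and 3-smooth, with gradient in $[0,1+\gamma]\times[0,1]$. For $(X,Y)$ in the box $[\gamma S,2S]\times[0,\gamma^2S]$, the function
$$\Lambda(\xi,y)=\eta^2\Psi(\xi/\eta-X,\ Y-y/\eta)$$
is a load, because $Y\le\gamma X$. In the corresponding run, let $r_j=(r_{j1},r_{j2})$ be the argument of $\Psi$ at query $j$. Put $v_j=\nabla\Psi(r_j)$ and $G=(t_1,t]$.

*Step 1: choice of $(X,Y)$.* For $j\in G$, we have $\xi_j/\eta\ge2\gamma S\ge\varepsilon D/\eta$. Steadiness gives $D\le E_j\le(1+\varepsilon)D$ on $G$, so $|E_j-E_t|\le a\eta$ there. The continuous map
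$$(X,Y)\mapsto\big(\xi_t/\eta-2a,\ \min\{\gamma^2S,\ y_t/\eta+5a/\gamma\}\big)$$
therefore sends the box into itself. Take a fixed point, by Brouwer's theorem. Then $r_{t1}=2a$ and $r_{t2}\le5a/\gamma$.

For $j\in G$, put $c_{ji}=h_{ti}-h_{ji}\ge0$. By (3.1),
$$r_j=r_t+\sum_{i>t_0}c_{ji}v_i+\big((E_j-E_t)/\eta,\ 0\big).\tag{3.8}$$
Since $W((t_0,t_1])\le a$, this implies
$$r_{j1}\ge a+\sum_{i\in G}c_{ji}v_{i1},\qquad r_{j2}\le\frac{6a}\gamma+\sum_{i\in G}c_{ji}v_{i2}.$$
In particular $r_{j1}\ge1/\gamma$, so $v_j=(\gamma,0)+(r_j)_+/\|(r_j)_+\|$. Thus
$$v_{j1}\ge\gamma,\qquad \frac{v_{j2}}{v_{j1}}\le\frac{(r_{j2})_+}{(1+\gamma)r_{j1}}\qquad(j\in G).$$

*Step 2: the displacement $y_t$ is small.* The numbers $d_j=\sum_{i\in G}c_{ji}$ are nonincreasing on $G$, and $d_t=0$. For $d>0$, the indices of $G$ with $d_i\le d$ form an interval $[j',t]$, and
$$\sum_{i\ge j'}h_{ti}\le d_{j'}\le d.$$
Let $\chi(d)\le1/\gamma$ be the largest ratio $v_{j2}/v_{j1}$ over $j\in G$ with $d_j>d$, or zero if there is no such $j$.

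Put $A=16\gamma^{-4}$. If $d\ge6a/\gamma$ and $d_j>Ad$, Step 1 gives $r_{j2}\le2d+\chi(d)r_{j1}$ and $r_{j1}\ge\gamma Ad$. Therefore
$$\chi(Ad)\le\frac{\chi(d)+\gamma^3/8}{1+\gamma}.$$
Iterating gives $\chi(6aA^l/\gamma)\le(1+\gamma)^{-l}/\gamma+\gamma^2/8$. So $\chi(C_\gamma a)\le\gamma^2/4$ for a constant $C_\gamma$ depending only on $\gamma$. Splitting the sum $y_t/\eta=\sum_i h_{ti}v_{i2}$ accordingly, we obtain
$$\frac{y_t}\eta+\frac{5a}\gamma\le2\varepsilon S\Big(1+C_\gamma+\frac5\gamma\Big)+\frac{\gamma^2}4(1+\gamma)S<\gamma^2S,\tag{3.9}$$
by the choice of $\varepsilon$. The fixed point equation now gives $r_{t2}=5a/\gamma$.

*Step 3: the gradient on the core.* For $j\in I$, (3.2) and (3.6) give
$$\sum_{i>t_0}c_{ji}\le\varepsilon W((t_0,\min J))+\sigma\le a.$$
By (3.8), $r_{j1}\le5a$ and $r_{j2}\ge5a/\gamma$. Hence $v_{j2}\ge(1+\gamma^2)^{-1/2}\ge1-\gamma$. Lemma 3.2 completes the proof, since $(1-2\gamma)/(1+3\gamma)\ge1-5\gamma$. □

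**Lemma 3.4.** *If $J$ is spread, some extension transmits $(D',t,J^+)$ with*
$$D'\ge4\,\frac{bD}{S}\cdot\frac{W(J')}{\sigma}.$$

*Proof.* Put
$$k=|J|,\qquad j_0=\min J,\qquad \eta=\frac D{3S},\qquad \zeta=\frac{\eta\sigma}{k^{3/2}},\qquad u=\frac{(1,\dots,1)}{\sqrt k}\in\mathbb R^k.$$
With new variables $x,y\in\mathbb R^k$, consider
$$\eta^2\varphi\Big(\frac{\xi-\langle u,x\rangle}\eta\Big)+\zeta^2\Theta\Big(\frac{x-\ell_0u-y}\zeta-(0,1,\dots,k-1)\Big).\tag{3.10}$$
Here $\ell_0\ge0$ is the value of $\langle u,x_{j_0}\rangle$ in the run that uses only the first term. Then (3.10) is a 4-smooth load. In the run that uses both terms, $\langle u,y_j\rangle$ is nondecreasing. Let $\ell\ge0$ be its value at $j=t$, and take $\langle u,y\rangle-\ell$ as the output.

Now add any further load. It has zero gradient through query $t$, and the second term of (3.10) has zero gradient through query $j_0$. Let $P_i\in[0,\eta]$ be the $\xi$-derivative of the first term at $w_i$. Since $\nabla\Theta\ge0$, we have $\langle u,x_j\rangle\le\sum_i h_{ji}P_i$. As in (3.7), $P_i=\eta$ for $j_0\le i\le t$. The maximality of $t$ then gives
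$$\sum_ih_{ji}P_i-\ell_0\ge\eta\sum_{i\in J}h_{t+1,i}\ge\eta\sigma\qquad(j\in J').\tag{3.11}$$

We claim that, for $1\le\iota\le k$, the derivatives $\partial_l\Theta$ with $l\ge\iota$ vanish at all queries before $j=j_0+\iota-1$. This holds for $\iota=1$. Suppose that it holds for $\iota$. Then the coordinates $l\ge\iota$ of $x_j$ all equal $k^{-1/2}\sum_ih_{ji}P_i$. The same coordinates of $y_j$ are equal and nonpositive, because only the further load has moved them, in the direction $-u$. So the argument $z$ of $\Theta$ satisfies $z_l\le z_\iota-1$ for $l>\iota$, and (2.3) completes the induction.

If this $j$ lies in $J'$, then (3.11) also gives
$$z_\iota\ge\frac{\eta\sigma}{\sqrt k\,\zeta}-(k-1)=1.$$
By (2.3), $Q_j=\zeta/\sqrt k=\eta\sigma/k^2\ge\varepsilon^2K\eta$ throughout $J'$. All other $Q_i$ are nonnegative. For $j>J^+$, (3.3) and (3.5) yield
$$E_j\ge\tfrac12\varepsilon^2K\eta\,W(J')=\frac{\varepsilon^4K}6\cdot\frac{bD}S\cdot\frac{W(J')}\sigma.$$
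Since $\varepsilon^4K=24$, the proof is complete. □

We can now treat every heavy window as one long step, with almost no loss.

**Lemma 3.5.** *Let $J_1<\dots<J_k$ be any $k\ge0$ heavy windows, with $b_l=\min\{W(J_l),\lambda\}$, and put $b_0=b_{k+1}=0$. For $1\le l\le k+1$, let $s_l$ be at least $\varepsilon(b_{l-1}+b_l)$ plus the weight strictly between $J_{l-1}$ and $J_l$. The first and last gaps extend to the ends of the run. If $s_{k+1}\ge1$, there is an 8-smooth convex $f\ge0$ with $f(0)=0$ such that*
$$f(w_{2N+1})\ge\frac1{8s_{k+1}}\prod_{l=1}^k\Big(\frac{(1-5\gamma)b_l}{s_l}\Big)^2.$$

*Proof.* Put $\Delta_0=1$ and $\Delta_l=(1-5\gamma)\Delta_{l-1}b_l/s_l$. We construct chains transmitting $(D,t(J_l),J_l^+)$, with both times equal to zero for $l=0$, such that one of the following holds:

(a) $l=0$ or $J_l$ is sharp, the transmission is steady, and $D\ge\Delta_l$;

(b) $J_l$ is spread, and $D\ge4\Delta_lW(J_l')/\sigma_l$.

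The initial chain starts the induction. Put $S=s_{l+1}$ in case (a), and $S=s_{l+1}W(J_l')/\sigma_l$ in case (b). In both cases, (3.6) holds for $J_{l+1}$. In case (a), (3.4) also gives $W((t_0,t_1])\le2\varepsilon^2b_l\le2\varepsilon S$.

The ratio $D/S$ is at least $\Delta_l/s_{l+1}$ in case (a), and at least four times this in case (b). If $J_{l+1}$ is spread, apply Lemma 3.4. If it is sharp, apply the second assertion of Lemma 3.3 in case (a), and the first assertion in case (b).

For $l=k$, the same choice of $S$ gives $S\ge\max\{1,W((t_0,2N])\}$ and $D^2/S\ge\Delta_k^2/s_{k+1}$. Add the load $\eta^2\varphi(\xi/\eta)$ with $\eta=D/(2S)$. Then $\xi_{2N+1}\ge D-\eta S=\eta S$, so
$$f(w_{2N+1})\ge\eta^2\varphi(S)\ge\frac{D^2}{8S}.\qquad\square$$

*Proof of Theorem 3.1.* List all $m$ heavy windows, with truncated weights $b_1,\dots,b_m$, and put $b_0=b_{m+1}=0$. Let $a_i=V_i+\varepsilon(b_i+b_{i+1})$, and then increase $a_m$ by $\lambda$. By Lemma 3.1,
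$$\sum a_i^q\le2\lambda^q+2\varepsilon^q\sum b_i^q.$$
Apply Lemma 2.3 with $c=1-5\gamma$. Since $\delta+\kappa\log c\ge2\varepsilon^q$, it gives a set $\mathcal T$ with
$$\frac{\Pi(\mathcal T)}{\prod_{i\in\mathcal T}(cb_i)}\le e^{2/\kappa}\lambda.$$
Every heavy window outside $\mathcal T$ has $b_i<\lambda$, and hence $b_i=W(J_i)$. So the sums of the pieces are admissible numbers $s_l$ in Lemma 3.5 for the windows in $\mathcal T$. The last sum $s$ is at least $\lambda$. Therefore
$$f(w_{2N+1})\ge\frac1{8s}\Big(\frac{s}{e^{2/\kappa}\lambda}\Big)^2\ge\frac{e^{-4/\kappa}}{8\lambda}.$$
The origin is a minimizer at distance 1 from the starting point, and the theorem follows from the definition of $\lambda$. □

**Remark 3.1.** Theorem 3.1 covers Algorithms 2 and 3 of [3], even when their two objectives coincide. With $\beta_n=1$, it also covers the one-step inertial forward-backward method. No monotonicity or individual upper bound is imposed on the $\theta_n$.

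## 4. Applications to Composite Convex Minimization

We now match the exponent for the whole class (1.1). Normalize $L=1$, and put $\rho=1+\sqrt2$ and $d=\lceil2\log_2N\rceil$. Take $\mu_n=\mu_n'=1$ and $\beta_n=1$ throughout.

An iteration with $\theta_n=\alpha_n=0$ is a *plain step* $x\mapsto Tx$. Suppose that it ends at $v$ with displacement $-G$. Follow it by $d$ iterations with $\alpha_n=1$ and a common inertial parameter $\theta\in[0,2]$. They lead to $v-bG$, where $b=\theta+\dots+\theta^d$. Such a *burst* realizes any $b\in[0,N^2]$ with total inertia at most $2d$. Unused iterations are filled with $\alpha_n=1$ and $\theta_n=0$.

The next construction adapts the recursive gluing of [4, 5].

**Algorithm 1: Recursive bursts.**

*Initial step.* Let $\mathcal A_0$ consist of $n$ plain steps. Put $A_0=n$ and $e_0=3/n$.

*Recursive step.* Let $\mathcal A_{j+1}$ consist of $\mathcal A_j$, a burst with $b_j=(1-e_j)A_j/\rho$, and $\mathcal A_j$ again. Put $A_{j+1}=2A_j+b_j$ and $e_{j+1}=3e_j/2$.

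**Lemma 4.1.** *Suppose that $e_k\le1/2$ and $2^kn\le N$. If $\mathcal A_k$ starts at $z$ and ends at $v$ with last displacement $-G$, then*
$$\|v-u\|^2+2A_k(F(v)-F(u))+(1-e_k)A_k^2\|G\|^2\le\|z-u\|^2\tag{4.1}$$
*for all $u\in\operatorname{dom}F$. Moreover, $A_k\ge n\rho^k/2$.*

*Proof.* We have $A_{j+1}=\rho(1-e_j/\rho^2)A_j$ and $\sum_{j<k}e_j\le1$. Thus $n\rho^k/2\le A_k\le N^2$, and all the bursts exist.

For $k=0$, put $v_i=T^iz$. The displacement norms are nonincreasing, so (2.2) gives $F(v_i)-F(v_n)\ge(n-1-i)\|G\|^2$ for $1\le i<n$. Summing (2.1) proves (4.1), since $(n-1)(n-2)\ge(1-e_0)n^2$.

For the inductive step, write $A,b,e$ for $A_j,b_j,e_j$, and put $C=(1-e)A^2$. Let the two copies of $\mathcal A_j$ end at $v_1,v_2$, with values $F_1,F_2$ and last displacements $-G_1,-G_2$. The second copy starts at $z'=v_1-bG_1$. By (2.1),
$$\|z'-u\|^2+2b(F_1-F(u))\le\|v_1-u\|^2+(b^2+b)\|G_1\|^2.\tag{4.2}$$
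Add (4.1) for the second copy at $u=v_1$, the same at $u=v_2$, and (4.2) at $u=v_2$. This gives
$$2(A-b)(F_2-F_1)+2C\|G_2\|^2\le(2b^2+b)\|G_1\|^2.\tag{4.3}$$
Put $c=(A+b)/(A-b)\le\rho$. Adding (4.1) for both copies, (4.2), and $c$ times (4.3), we obtain
$$\begin{aligned}\|z-u\|^2\ge{}&\|v_2-u\|^2+2(2A+b)(F_2-F(u))+(1+2c)C\|G_2\|^2\\&+\big[C-(1+2c)b^2-(1+c)b\big]\|G_1\|^2.\end{aligned}$$
The bracket is at least $(1-e)A(eA-\sqrt2)$, which is positive since $eA\ge3$.

Finally,
$$\frac{(1+2c)C}{(2A+b)^2}=(1-e)\,\chi(b/A),\qquad \chi(t):=\frac{3+t}{(1-t)(2+t)^2}.$$
Here $\chi(1/\rho)=1$, and on $[0,1/\rho]$,
$$(\log\chi)'(t)=\frac4{(3+t)(1-t)}-\frac2{2+t}\le2-\frac2\rho<\frac\rho2.$$
Hence $(1-e)\chi(b/A)\ge(1-e)(1-e/2)\ge1-3e/2$, as required. □

**Theorem 4.1.** *There is an absolute constant $C$ such that, for $N\ge2$ and $0\le B\le N$,*
$$\mathcal E(N,B)\le\frac{C}{B^2+N\nu^{p-1}}.$$
*This bound is attained by a schedule with all $\theta_n\le2$.*

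*Proof.* For bounded $N$, one plain step suffices, so assume that $N$ is large. If $B\ge1$, then $\lfloor B\rfloor$ iterations of FISTA give error at most $2/B^2$. This settles the case $B>N^{3/5}$, where $N\nu^{p-1}=O(B^2)$ because $p<4/3$.

For $B\le N^{3/5}$, let $m=2^k$ be the largest power of two not exceeding $1+B/(2d)$, and let $n=\lfloor N/(2m)\rfloor$. Then $m$ is comparable to $\nu$, $m\le N^{3/5}$, and $n\ge N^{2/5}/4\ge d$. Also,
$$e_k=3m^{\log_2(3/2)}/n\le12N^{0.351-0.4}\le1/2.$$
The schedule $\mathcal A_k$ uses at most $m(n+d)\le N$ iterations and total inertia at most $2d(m-1)\le B$. By Lemma 4.1, its error is at most $1/(nm^p)\le4/(Nm^{p-1})$. Taking the better of the two schedules proves the theorem. □

Theorems 3.1 and 4.1 give (1.3). Letting $p'\downarrow p$ gives the first assertion below, and fixing $p'$ close to $p$ gives the second.

**Corollary 4.1.** *For every $\tau\in[0,1]$,*
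$$\lim_{N\to\infty}\frac{-\log\mathcal E(N,N^\tau)}{\log N}=\max\{1+(p-1)\tau,\ 2\tau\}.$$
*If $\tau>1/(3-p)$, then $\mathcal E(N,B)\asymp B^{-2}$ for $N^\tau\le B\le N$, with constants depending only on $\tau$.*

**Remark 4.1** (Cut-off rules). If all $\theta_n\le1$, as in [3, Table 1], then $M_n\le1+M_{n+1}$. Since at most $2B$ iterations are active, $M_n\le2+2B$, and the total weight is $O(N+B^2)$. Lemma 3.5 with $k=0$ gives error at least $c/(N+B^2)$. Thus every such rule loses a power of $N$ when $B=N^\tau$ with $0<\tau<1/(3-p)$.

**Remark 4.2** (Open parameter ranges). Our schedules use $\alpha_n,\beta_n\in\{0,1\}$, whereas [3] requires values in $(0,1)$. Since $T$ is nonexpansive and fixes $x^*$, the final point depends continuously on these parameters, uniformly over the problem class. If $\tilde x$ is the final point after a small perturbation, (2.1) gives
$$F(T\tilde x)\le F(x_{N+1})+\tfrac12\|\tilde x-x_{N+1}\|^2.$$
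So Theorem 4.1 also holds for parameters in $(0,1)$, with the error measured after one more application of $T$.

**Remark 4.3** (Least squares). Quadratic examples cannot prove Theorem 3.1. Let $g=0$ and let $f$ be a convex quadratic. Put $n=\lfloor N/2\rfloor$, and take $m\ge1$ with $m(d+1)\le n$ and $2dm\le B$. With $\mathsf C_{2m+1}$ the Chebyshev polynomial, define the polynomial
$$Q(x)=\frac{(-1)^m\,\mathsf C_{2m+1}(\sqrt t)}{(2m+1)\sqrt t},\qquad t=\frac{nx}{2m}.$$
It satisfies $Q(0)=1$, and its $m$ zeros lie in $[N^{-2},1]$. Plain steps and $m$ bursts therefore realize the error polynomial $(1-x)^nQ(x)$.

For $t\ge1$, we have $\mathsf C_{2m+1}(\sqrt t)^2\le t(4t)^{2m}\le e^{4mt}$, and for $t\le1$ the left side is at most 1. Hence
$$\tfrac12\max_{0\le x\le1}x(1-x)^{2n}Q(x)^2\le\frac1{4nm}.$$
On quadratics, the exponent is thus at least $1+\tau$. This exceeds the exponent of Corollary 4.1 whenever $0<\tau<1$.

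## 5. Conclusions

For predetermined parameters, we found the optimal convergence exponent of the inertial algorithm (1.2) at every polynomial level of total inertia up to $N$. Above the level $N^{1/(3-p)}$, truncated FISTA is optimal up to a constant, and the remaining iterations cannot improve its order. At positive powers of $N$ below that level, the exponent is governed by the silver ratio, and attaining it requires inertial parameters larger than 1.

In the latter range, the bounds (1.3) still differ by an arbitrarily small power of $\nu$. We have not removed this factor, and we have not treated parameters chosen adaptively from the iterates.
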